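# Decidability of stability for low-dimensional Markov jump linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the rational orders $p\ge0$ for which an algorithm can decide exponential $p$th mean stability of continuous-time Markov jump linear systems with rational data. Here $p=0$ stands for almost sure exponential stability. For positive systems of any fixed dimension $n\ge3$, an algorithm exists exactly when $p$ is a positive integer. For general systems of any fixed dimension $n\ge4$, one exists exactly when $p$ is a positive even integer. Undecidability persists with a bounded number of modes. In the plane we do not settle decidability, but we show that every real period is the Lyapunov exponent of a positive system with rational data.

## 1. Introduction

The stability of a Markov jump linear system can often be read from a single matrix. This is so for mean square stability (Fang & Loparo 2002) and for the integer moments of positive systems (Ogura & Martin 2014). Ogura and Preciado (2016) extended these tests to Markov regenerative switching with bounded regeneration intervals. Their theorem treats the $m$th moment, for a positive integer $m$, provided that $m$ is even or the system is positive.

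The admissible switching signals have thus become very general, while the restriction on the moment has remained. It excludes the first moment of a general system, for which Mei and Ogura (2018) give instability tests. It also excludes fractional moments and almost sure stability of positive systems, although the latter governs extinction in population models (Benaïm et al. 2023).

Several negative results are known in neighboring settings. In discrete time, Tsitsiklis and Blondel (1997) used singular matrices to show that Lyapunov exponents cannot be approximated algorithmically. Protasov (2010) proved that the existence of a common invariant cone, which he characterized through the first moment, is undecidable. Morris (2016) showed that moment growth rates can be approximated, and raised the possibility that an exact threshold problem at order $1/2$ is undecidable. In continuous time, Shevchenko, Liu and Liu (2027) proved that uniform stability under *arbitrary* switching is undecidable in dimension 94. These results do not cover exponential stability under Markovian switching in continuous time, where transition matrices are invertible and holding times cannot be prescribed.

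In this paper, we show that the known tests cover every rational order for which a general test can exist. In particular, almost sure exponential stability is undecidable for positive systems in dimension three with a bounded number of modes. We also show that planar systems already contain the sign problem for values of solutions of linear differential equations.

The proofs use three classical ideas: the representation of signed automata by probabilistic ones (Turakainen 1969), beta–gamma identities for random matrices (see Chamayou & Letac 1994), and counter machines (Minsky 1967). The new step is to compute exactly with flows whose durations are all exponentially distributed.

Section 2 states and proves the main results, and Section 3 gives applications. We write $e_i$ for the standard unit vectors, $E_{ij}=e_ie_j^\top$, and $\mathbf 1=\sum_ie_i$. The Euclidean norm and its operator norm are denoted by $\|\cdot\|$. A matrix is Metzler if its off-diagonal entries are nonnegative.

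## 2. Decidability characterization

Consider the system
$$\Sigma:\quad dx/dt=A_{\sigma_t}x,\qquad x\in\mathbb R^n,$$
where $\sigma$ is a finite-state Markov process with generator $Q$. Let $\Phi(t)$ be its transition matrix. We call $\Sigma$ *rational* if $Q$ and all $A_i$ are rational, and *positive* if all $A_i$ are Metzler. For irreducible $Q$, the *Lyapunov exponent* $\Lambda$ is the almost sure limit of $t^{-1}\log\|\Phi(t)\|$.

**Definition 1.** For $p>0$, $\Sigma$ is *stable of order $p$* if $\mathbb E\|\Phi(t)\|^p$ decays exponentially from every initial mode. It is *stable of order $0$* if $\limsup t^{-1}\log\|\Phi(t)\|<0$ almost surely from every initial mode.

The first main result is the following.

**Theorem 2.** *Fix a rational number $p\ge0$.*

1. *For each $n\ge3$, stability of order $p$ is decidable for positive rational systems of dimension $n$ if and only if $p$ is a positive integer.*
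2. *For each $n\ge4$, it is decidable for all rational systems of dimension $n$ if and only if $p$ is a positive even integer.*

*Undecidability persists when $Q$ is irreducible, the number of modes is bounded, and the $A_i$ belong to a finite set. The bound and the set depend only on $p$ and $n$.*

To state the planar result, we need a class of numbers.

**Definition 3.** Let $A(z)$ be a square matrix over $\mathbb Q(\mathrm i)(z)$ with no pole at $0$. Let $y$ be a convergent vector power series over $\mathbb Q(\mathrm i)$ that solves $zy'=A(z)y$. Continue $y$ along a polygonal path with vertices in $\mathbb Q(\mathrm i)$ that leaves $0$ and afterwards avoids $0$ and the poles of $A$. The real and imaginary parts of the components at the endpoint, over all such choices, generate a $\mathbb Q$-algebra $\mathbb K$. We call its elements *holonomic constants*.

Such a constant is described by finitely many equations, paths and initial Taylor coefficients. Examples are $e$, $\log2$ and $\pi$. Ramanujan's hypergeometric series $16/\pi=\sum_j(42j+5)\binom{2j}{j}^32^{-12j}$ shows that $1/\pi\in\mathbb K$.

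**Theorem 4.** *From a description of $\theta\in\mathbb K$, one can construct the following rational systems of dimension two.*

1. *A positive system with irreducible $Q$ and $\Lambda=\theta$.*
2. *For any fixed rational $p\ge0$ other than a positive even integer, a system that is stable of order $p$ if and only if $\theta>0$. It can be taken positive unless $p$ is an odd integer.*

The proof has three steps. Subsection 2.1 turns signed combinations of random flows into actual systems. Subsections 2.2 and 2.3 compute with such combinations and deduce the theorems from Proposition 8. Subsections 2.4 and 2.5 prove that proposition.

### 2.1 Cycles and balanced operators

Fix $p$, $n$ and a class of *admissible* matrices, either all matrices or the Metzler ones. Let $\mathcal H$ be the space of continuous even functions on $\mathbb R^n\setminus\{0\}$ such that, for $c>0$,
$$\varphi(cx)=c^p\varphi(x)\quad(p>0),\qquad \varphi(cx)=\varphi(x)+\kappa(\varphi)\log c\quad(p=0).$$
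Its norm is the maximum of $|\varphi|$ on the unit sphere, plus $|\kappa(\varphi)|$ if $p=0$. Let $\mathcal M$ be its dual.

Measures on $\mathbb R^n\setminus\{0\}$ that integrate $\mathcal H$ are regarded as elements of $\mathcal M$, and equalities between them are meant in $\mathcal M$. For $p>0$, $\mathcal M$ is the ordered space of signed measures on projective space. For $p=0$, it also contains the functional $\kappa$.

An invertible matrix acts by $\langle G_*\mu,\varphi\rangle=\langle\mu,\varphi\circ G\rangle$. The derivative of $(e^{tX})_*\mu$ at $t=0$, defined on smooth $\varphi$, is denoted by $\partial_X\mu$.

A *cycle* is a rational system with admissible matrices and a rational initial law, run until an almost surely finite absorption time $\tau$. An operator is *realizable* if it has the form
$$P\mu=c\,\mathbb E[\Phi(\tau)_*\mu]$$
for a rational *weight* $c\ge0$ and a cycle with $\mathbb E\|\Phi(\tau)\|^p<\infty$. One mode with exit rate $\lambda$ gives
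$$R(A,\lambda)=\int_0^\infty\lambda e^{-\lambda t}(e^{tA})_*\,dt .$$

Random choice and concatenation show that sums and products of realizable operators are realizable. If $p>0$, then $R(I,\lambda)R(-I,\lambda')$ is the scalar $\lambda\lambda'/((\lambda-p)(\lambda'+p))$, which can be any positive rational. In this case a nonzero realizable operator can be given any positive rational weight.

Call a nonnegative measure $\mu$ *spanning* if it is not concentrated on a hyperplane. For $p>0$, compactness then gives
$$C^{-1}\|G\|^p\le\langle\mu,\|G\,\cdot\|^p\rangle\le C\|G\|^p.\tag{1}$$
We fix a spanning reference measure $\Pi$. For $p=0$ we use only Metzler matrices, and $\Pi$ is a probability measure such that
$$\langle\Pi,\log\|G\,\cdot\|\rangle=\log\|G\|+O(1)\tag{2}$$
uniformly over invertible nonnegative $G$.

An operator $N$ is *balanced*, with *cost* $c\in\mathbb Q$, if
$$N=P^+-P^-,\qquad (P^++P^-)\Pi=c\,\Pi,$$
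for realizable $P^\pm$. Balanced operators form a $\mathbb Q$-algebra, in which costs add and multiply.

**Lemma 5.** *Let $X$ be rational and admissible. Suppose that $\Pi-\delta\,\partial_X\Pi=P\Pi$ for a rational $\delta>0$ and a realizable $P$. Then $R(X,\lambda)$ is balanced with cost $2$ for all large rational $\lambda$.*

**Proof.** Mixing $P$ with the identity, we may take $\delta=2/\lambda$. With $R=R(X,\lambda)$, integration by parts gives $R(\Pi-\lambda^{-1}\partial_X\Pi)=\Pi$. Hence $(R+RP)\Pi=2\Pi$, and $R=(R+RP/2)-RP/2$. ∎

**Lemma 6.** *Let $\mathbf N$ be a square matrix of balanced operators whose matrix of costs $\mathbf c$ has column sums at most $1/2$. Then $\sum_{j\ge0}\mathbf N^j$ converges and has balanced entries.*

**Proof.** Write $\mathbf N=\mathbf P^+-\mathbf P^-$ and put
$$\mathbf S=\begin{bmatrix}\mathbf P^+&\mathbf P^-\\ \mathbf P^-&\mathbf P^+\end{bmatrix}.$$
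We may assume that the weights in each column of $\mathbf S$ sum to at most $1/2$. For $p=0$ this is automatic, as one sees by testing against the constant function.

Let a chain move among the indices of $\mathbf S$, using the weights as probabilities and running the corresponding cycles. It stops with the remaining probability. Each nonzero entry of $\sum_j\mathbf S^j$ is a rational multiple of the operator of this chain, conditioned on the index at which it stops. Conditioning changes only the branching probabilities and keeps them rational.

For $p>0$, by (1), paths of length $j$ contribute $O(2^{-j})$ to the $p$th moment. For $p=0$ they contribute $O(j2^{-j})$ in operator norm. The entries are therefore realizable.

The two blocks in the first block column of $\sum_j\mathbf S^j$ have difference $\sum_j\mathbf N^j$. Their sum is $\sum_j(\mathbf P^++\mathbf P^-)^j$, whose entries multiply $\Pi$ by those of $(I-\mathbf c)^{-1}$. ∎

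The next proposition links balanced operators to stability.

**Proposition 7.** *Let $N$ be balanced and $N\Pi=\theta\nu$, where $\nu$ is spanning if $p>0$ and $\nu=\kappa$ if $p=0$. From $N$ one can construct an irreducible rational system with admissible matrices that is stable of order $p$ if and only if $\theta>0$. If $p=0$, then $\Lambda=-c'\theta$ for a computable rational $c'>0$.*

**Proof.** Let $c>0$ be a cost of $N$. The realizable operator $P=2P^-/c$ satisfies
$$P\Pi=\Pi-(\theta/c)\nu.\tag{3}$$
Give it weight one; for $p=0$ this already follows from (3). Repeat its cycle forever, beginning each repetition with an idle mode that has matrix $0$ and exit rate $1$. Discard unreachable modes. Let $G_j$ be the transition matrix over $j$ cycles.

If $p=0$, then $P^j\Pi=\Pi-j(\theta/c)\kappa$. By (2), $\mathbb E\log\|G_j\|=-j\theta/c+O(1)$. The Furstenberg–Kesten theorem and the law of large numbers give $\Lambda=-\theta/(c\,\mathbb E\tau)$. The mean cycle length $\mathbb E\tau$ is rational.

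Let $p>0$. We claim that stability is equivalent to $\sum_j\mathbb E\|G_j\|^p<\infty$. Necessity follows by integrating $\|\Phi(t)\|^p$ over the idle periods.

For sufficiency, note that any two modes are joined by a fixed path. With positive probability, this path is followed with all holding times at most one. Its transition matrix then has a bounded inverse. Thus summability at the ends of cycles implies summability of $\mathbb E\|\Phi\|^p$ over all jump times, from every initial mode.

The expected integral of $\|\Phi\|^p$ over a sojourn of rate $\lambda$ is $\lambda^{-1}$ times its expected terminal value. Hence $\max_i\mathbb E_i\|\Phi(t)\|^p$ is integrable. It is also submultiplicative and locally bounded, so it decays exponentially. This proves the claim.

If $\theta>0$, then (3) gives $(\theta/c)\sum_{j<l}P^j\nu=\Pi-P^l\Pi\le\Pi$, and (1) gives summability. If $\theta\le0$, then $P^j\Pi\ge\Pi$ for all $j$, and summability fails. ∎

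### 2.2 Registers

From now on, $p$ is not a positive even integer. We use $k\in\{1,2\}$ *registers* $z_i\ge0$, embedded in $\mathbb R^n$ in one of two ways.

- If $p=0$ or $p\notin\mathbb Z$, we take $n=k+1$ and $x=(z_1,\dots,z_k,1)$. The Metzler matrices are admissible.
- If $p$ is odd, we take $n=2^k$ and $x=\bigotimes_i(z_i,1)$. All matrices are admissible.

Let $T_i$ and $D_i$ generate the translations and dilations of $z_i$. In the first case they are $E_{in}$ and $E_{ii}$. In the second they are $E_{12}$ and $E_{11}$, acting on the $i$th factor.

Let $\mathcal M_+$ be the Banach space of signed measures on $[0,\infty)$ with norm $\int(1+z)^{p+1}d|\mu|$. We identify a measure with its Laplace transform, a function of $s>0$. For a large integer $r$, put
$$v=\frac{s}{r+s},\qquad \alpha=v^r(1-v)^r,$$
and let $\mu_0\in\mathcal M_+$ have transform $\alpha$.

**Proposition 8.** *There is a reference measure $\Pi$ with the following properties.*

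1. *The operators $R(T_i,\lambda)$ and $R(\pm D_i,\lambda)$ are balanced with cost $2$ for all large rational $\lambda$.*
2. *For large $r$, there are balanced $U$ and $W$ such that $U\Pi=c\,\mu_0^{\otimes k}$ with $c>0$, and $W\mu_0^{\otimes k}=\nu$ with $\nu$ as in Proposition 7. If $p=0$ and $k=1$, then $c$ can be taken rational.*

We postpone the proof and first draw consequences from part 1. Call an operator on $\mathcal M_+$ *available* if, for each register, some balanced operator acts like it on that factor of every product measure. Available operators form a $\mathbb Q$-algebra. By Lemma 6, we may also sum Neumann series whenever both the costs and the operator norms are small.

The operator $R(T_i,r)$ multiplies transforms by $1-v$. Thus multiplication by any rational polynomial in $v$ is available. For large rational $\lambda$, so are
$$C^-_\lambda f(s)=\int_0^1a^{\lambda-1}f(as)\,da,\qquad C^+_\lambda f(s)=\int_1^\infty a^{-\lambda-1}f(as)\,da.$$
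The cost and the norm of $C^-_\lambda$ are at most $2/\lambda$.

Since $\alpha s^{\pm r}$ are polynomials in $v$, the operators
$$Y_h=(\alpha s^r)\,C^-_{r-h}\,(\alpha s^{-r})+(\alpha s^{-r})\,C^+_{r+h}\,(\alpha s^r),\qquad h\in\{0,\tfrac12\},$$
are available. The two integrals join to give an operator of rank one:
$$Y_hf(s)=s^h\alpha(s)\int_0^\infty u^{-h}\alpha(u)f(u)\,\frac{du}u.\tag{4}$$

**Lemma 9.** *For every $\theta\in\mathbb K$, one can construct an available $N$ with $N\mu_0=\theta\mu_0$.*

**Proof.** The numbers $\theta$ with this property form a $\mathbb Q$-algebra. Divide the path in Definition 3 into short segments with endpoints in $\mathbb Q(\mathrm i)$. The final vector is a product of their transition matrices, applied to the value at the end of the first segment.

Parametrize a segment by $v\in[0,1]$, make the denominator real, and separate real and imaginary parts. It then suffices to treat a component $y_j(1)$ of a solution of
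$$q(v)\,v\,y'=A(v)y.$$
Here $y$ has rational Taylor coefficients and is analytic near $[0,1]$, while $A$ and $q$ are rational polynomials. By shortening the segments, we make the coefficients of $q-1$ as small as we wish, with bounded degree. So $q>0$ on $[0,1]$, and multiplication by $1/q$ is available.

Put $M=(1-v)A/q$. Choose an integer $\lambda\ge r$ so large that $(I-C^-_\lambda M)^{-1}$ is available and $C^-_\lambda M$ is a contraction on bounded functions. Let $u$ be $y$ minus its Taylor polynomial of degree $L=\lambda+r$. Then
$$qvu'=Au+v^{L+1}b$$
for a rational polynomial vector $b$.

Since $s\,d/ds=v(1-v)\,d/dv$, the bounded function $\tilde u=s^{-\lambda}u$ satisfies
$$\tilde u=C^-_\lambda\big(M\tilde u+r^{-\lambda}v^{r+1}(1-v)^{\lambda+1}b/q\big).$$
The forcing term is an available multiplier times $\alpha$. Each component of $\tilde u$ is therefore the image of $\mu_0$ under an available operator.

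The adjoint equation $\eta'=-\eta A/(vq)$ with $\eta(1)=e_j^\top$ has a solution with rational Taylor coefficients at $1$. Matching enough of them, choose a rational polynomial row $\eta$, divisible by $q$, such that
$$\eta(1)=e_j^\top,\qquad v\eta'+\eta A/q=(1-v)^Lg$$
for a polynomial row $g$. Integrating $(\eta u)'$ over $[0,1]$ gives
$$u_j(1)=\int_0^\infty\alpha\,\big[r^\lambda v^{\lambda-r}(1-v)\,g\tilde u\big]\frac{ds}s+\int_0^1v^L\,\frac{\eta b}{q}\,dv .$$
The first integral is produced by $Y_0$, and the second is rational. Since $y_j(1)-u_j(1)$ is also rational, the lemma follows. ∎

With two registers we can simulate counters. A *program* is a finite directed graph with an initial and a final vertex. Each edge carries a rational weight in $[-1,1]$ and an instruction for one of two integer counters: add $0$ or $\pm1$, or test that the counter is zero.

A *run* is a path from the initial to the final vertex that passes all its tests, and starts and ends with both counters zero. The *value* of the program is
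$$\sum_{\text{runs}}\varepsilon^{\text{length}}\prod\text{weights}.$$

**Lemma 10.** *Let $k=2$. For each program there is a rational $\varepsilon>0$, independent of the weights, for which one can construct a balanced operator that multiplies $\mu_0\otimes\mu_0$ by the value.*

**Proof.** Substitute $s=r\tan^2(\vartheta/2)$, so that $\cos\vartheta=1-2v$ and
$$s^{-3/2}ds=r^{-1/2}\frac{d\vartheta}{v},\qquad s^{-1/2}ds=r^{1/2}\frac{d\vartheta}{1-v}.$$
For $j\in\mathbb Z$, let $\mu_j$ have transform $\alpha\cos(4rj\vartheta)$, a polynomial in $v$. By (4),
$$Y_0Y_{1/2}\mu_j=\Big(\int_0^\pi\frac{\alpha^2}{1-v}\,d\vartheta\Big)\Big(\int_0^\pi\frac{\alpha^2}{v}\cos(4rj\vartheta)\,d\vartheta\Big)\mu_0 .$$
The polynomial $\alpha^2/v$ has degree $4r-1$ in $\cos\vartheta$. So the coefficient vanishes for $j\ne0$, and it is a positive rational multiple of $\pi^2$ for $j=0$. Since $\pi^{-2}\in\mathbb K$, Lemma 9 gives an available $Z$ with $Z\mu_j=\delta_{j0}\mu_0$.

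Encode the counter value $j$ by $(\mu_j,\mu_{j-1})^\top$, and let $S$ be multiplication by $\cos(4r\vartheta)$. The matrices
$$\begin{bmatrix}2S&-I\\ I&0\end{bmatrix},\qquad\begin{bmatrix}0&I\\ -I&2S\end{bmatrix},\qquad\begin{bmatrix}Z&0\\ SZ&0\end{bmatrix}$$
respectively add one, subtract one, and annihilate every value except zero. Two counters are encoded by the tensor product, which has four components.

Form the adjacency matrix of the program with these blocks, multiplied by the edge weights and by $\varepsilon$. For small $\varepsilon$, Lemma 6 sums its powers. Apply the sum to the code of $(0,0)$ at the initial vertex; this code is obtained from $\mu_0\otimes\mu_0$ using $S$. Finally, apply $Z\otimes Z$ to the first component at the final vertex. Exactly the runs survive. ∎

### 2.3 Proof of the theorems

**Proof of Theorem 4.** Take $k=1$ and $N$ from Lemma 9. Proposition 8 gives $WNU\Pi=c\theta\nu$, so Proposition 7 proves part 2. For $p=0$, apply this to $-\theta$. Then $\Lambda=c''\theta$ with a known rational $c''>0$. Dividing $Q$ and all $A_i$ by $c''$ proves part 1. ∎

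**Proof of Theorem 2.** Suppose that $p$ is a positive integer, and that $p$ is even or the $A_i$ are Metzler. Then stability is equivalent to Hurwitz stability of $Q^\top\otimes I+\bigoplus_i(A_i)_{[p]}$, where $A_{[p]}$ generates the induced flow on monomials of degree $p$ (Ogura & Preciado 2016, Section 3.3). This is decidable.

For the remaining cases take $k=2$. Let $H$ be an undecidable, recursively enumerable set of positive integers. Let $H_l$ be the part enumerated within $l$ steps.

By the universality of two-counter machines (Minsky 1967), there is such a machine with output that behaves as follows. It counts $l=1,2,\dots$ and may stop counting at any $l$; this is its only choice. It then prints the word $\mathtt{ba}^i$ twice for each $i\le l$ outside $H_l$, and halts.

This machine branches on whether a nonnegative counter is zero, whereas a program can only test for zero. To simulate it, store its counters $m,m'$ as $2^m3^{m'}$ in the first counter of the program. For multiplication or division by $2$ or $3$:

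1. Transfer the content to the second counter in a loop, at the appropriate ratio, and test the first counter.
2. Transfer it back, and test the second counter.

Nondivisibility is verified in the same way, preserving the content, after first moving a guessed nonzero remainder. The tests force every guess and every number of repetitions. A last loop empties the first counter. Each halting computation thus gives exactly one run.

Now take two copies of this program, leading to a common final vertex. An edge printing $\mathtt b$ may lead to either copy, with weight $w\in(0,1]$ into the first and $-1$ into the second. An edge printing $\mathtt a$ has weight $1/2$ in the second copy. All other weights are one. The value is
$$\Theta(w)=\sum_{l\ge1}\varepsilon^{d_l}\prod_{i\le l,\ i\notin H_l}(w-2^{-i})^2,$$
where the lengths $d_l$ are computable.

Given $j$, set $w=2^{-j}$, and let $q_j$ be the computable rational sum of the terms with $l<j$. If $j\notin H$, all other terms vanish. If $j\in H$, all sufficiently late terms are positive. Therefore
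$$\Theta(2^{-j})-q_j>0\iff j\in H.$$
Lemma 10 and Propositions 7 and 8 now give a system that is stable of order $p$ exactly when $j\in H$. It is positive and three-dimensional unless $p$ is odd, in which case it is four-dimensional.

The input $j$ enters only through the coefficients $w$ and $q_j$. These affect only transition rates, so the number of modes is bounded and the matrices lie in a fixed finite set. Appending a diagonal block $-I$ gives all larger dimensions. ∎

### 2.4 Proof of Proposition 8 for positive systems

Let $p=0$ or $p\notin\mathbb Z$. Let $\Pi$ have density $\prod_ix_ie^{-x_i}$ on the positive orthant, so that the coordinates are independent gamma variables of shape two. It is spanning. It satisfies (2) because $\|Gx\|\ge\|G\|\min_ix_i$ for nonnegative $G$.

**Part 1.** For $i\ne j$, we have
$$\begin{aligned}
(x_j/x_i)\Pi&=2R(E_{ji}-E_{ii},1)\Pi,\\
x_j\Pi&=2R(I,2n+p)\,R(e_j\mathbf 1^\top-I,2n)\Pi,\\
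\textstyle\sum_jx_j\Pi&=(2n+p)\Pi\quad(\text{plus }\kappa\text{ if }p=0).
\end{aligned}\tag{5}$$
In the first line, a uniform fraction of $x_i$ moves to $x_j$. This changes the shapes $(2,2)$ to $(1,3)$.

For the other two lines, recall that $\sum x_i$ is a gamma variable independent of the direction, which has a Dirichlet law. The flow of $e_j\mathbf 1^\top-I$, stopped at rate $2n$, raises the $j$th Dirichlet parameter by one and preserves the sum. Raising the shape of the sum from $2n$ to $2n+1$ multiplies its $p$th moment by $(2n+p)/(2n)$, and adds $1/(2n)$ to its mean logarithm. The operator $R(I,2n+p)$ does the same.

On the other hand, integration by parts gives
$$-\partial_{E_{ij}}\Pi=(x_j/x_i-x_j)\Pi\quad(i\ne j),\qquad-\partial_{E_{ii}}\Pi=(2-x_i)\Pi.$$
Let $X$ be any $E_{ij}$ or $-E_{ii}$. In $\Pi-\delta\,\partial_X\Pi$, remove any negative multiple of an $x_j\Pi$ by the last line of (5). For small $\delta$, the coefficient of $\Pi$ stays positive. If $p=0$, absorb the multiple of $\kappa$ using $R(cI,1)\Pi=\Pi+c\kappa$. By (5), Lemma 5 applies to all these $X$. This proves part 1.

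For part 2 we need a smoothing lemma.

**Lemma 11.** *Let $\mathcal D$ be a rational noncommutative polynomial in the $\partial_{E_{ij}}$. Let $B$ be the product of the $R(E_{ij},\lambda_{ij})^m$, with the factors $i<j$ on the left, $i=j$ in the middle and $i>j$ on the right. Take $\lambda_{ij}=r$ for $i\ne j$. If the integers $m$ and $\lambda_{ii}$ are large, there is a balanced $N$ such that $N\mu=B\mathcal D\mu$ whenever $\mu,\mathcal D\mu\in\mathcal M$.*

**Proof.** Put $g(u)=\prod e^{u_{ij}E_{ij}}$, in the same order. For smooth $\varphi$, let $F(g)=\langle\mu,\varphi\circ g\rangle$. The function $\langle\mathcal D\mu,\varphi\circ g\rangle$ is obtained from $F$ by a left-invariant differential operator.

Gaussian factorization is an isomorphism, defined over $\mathbb Q$, onto an open subvariety of $GL_n$. In the coordinates $u$, the coefficients of this operator are therefore rational polynomials in the $u_{ij}$, $i\ne j$, and the $e^{\pm u_{ii}}$.

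Integrate against $\prod u_{ij}^{m-1}e^{-\lambda_{ij}u_{ij}}$ and move all derivatives onto this density. The boundary terms at zero vanish for large $m$. Those at infinity vanish for large $\lambda_{ii}$, because the derivatives of $F$ are bounded by powers of $\|g\|+\|g^{-1}\|$.

The result is a rational combination of products of operators $R(E_{ij},\lambda)$ with large rates. It is therefore balanced. ∎

**Part 2.** The transform of $(r-\partial_{T_i})^{2r}\mu_0$ is $(rs)^r$, which represents an $r$th derivative at $z_i=0$. The matrix $E_{ni}$ acts on test functions as $x_i\,\partial/\partial x_n$. Hence
$$\Big\langle\prod_{i\le k}\partial_{E_{ni}}^{\,r}\prod_{i\le k}(r-\partial_{T_i})^{2r}\mu_0^{\otimes k},\ \varphi\Big\rangle=c_0\,\frac{\partial^{kr}\varphi}{\partial x_n^{kr}}(e_n)$$
for a nonzero rational $c_0$. The last derivative equals
$$p(p-1)\cdots(p-kr+1)\,\varphi(e_n)\quad(p>0),\qquad \pm(kr-1)!\,\kappa(\varphi)\quad(p=0).$$
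Its coefficient is nonzero because $p$ is not a positive integer.

Lemma 11 thus gives $W$, with $\nu=\kappa$ if $p=0$ and $\nu=B\delta_{e_n}$ if $p>0$. The latter measure is spanning, since the vectors $g(u)e_n$ fill an open set.

In the coordinates $z_i=x_i/x_n$, $\Pi$ is a positive measure with a finite moment of order $p+1$, plus a multiple of $\kappa$ if $p=0$. A balanced operator multiplies $\kappa$ by the same factor as it multiplies total mass. For $Y_0$ this factor is zero. By (4), applying $Y_0$ to every register gives $U$, with $c>0$.

It remains to make $c$ rational when $p=0$ and $k=1$. Let $X=E_{12}-E_{22}$. The measure $R(X,2)R(X,3)\delta_{e_2}$ is the Beta$(2,2)$ law on the simplex, so it equals $\Pi$ modulo $\kappa$. Apply Lemma 11 to $\mathcal D=(1-\partial_X/2)(1-\partial_X/3)$. Modulo $\kappa$, the resulting operator sends $\Pi$ to the measure with transform $(1-v)^m$. Following it by $Y_0$ gives
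$$c=\int_0^1v^{r-1}(1-v)^{r+m-1}dv\in\mathbb Q.\qquad∎$$

### 2.5 Proof of Proposition 8 for odd orders

Let $p$ be odd. We first construct planar cycles whose operators have rank one.

Identify a function $u$ on $\mathbb R$ with the functional $\varphi\mapsto\int u(z)\varphi(z,1)\,dz$. Put $\gamma=p+3/2$ and $\rho_*(z)=(1+z^2)^{-\gamma/2}$.

Let $\mathcal E^l$ consist of the $C^l$ functions that are rational polynomials on $[-1,1]$ and, on each outer half-line, equal $|z|^{-\gamma}$ times a rational polynomial in $|z|^{-1/2}$. We use the norm
$$\|u\|_{\mathcal E}=\max_{j\le2}\,\sup_{z\ne0}\,(1+|z|)^{\gamma+j}|u^{(j)}(z)|.$$
Finally, with $J=E_{12}-E_{21}$ and $\beta>0$, let
$$V(\omega)=\tfrac\beta2e^{-\beta|\omega|},\qquad\psi(x)=\int_{\mathbb R}V(\omega)\,|(e^{\omega J}x)_2|^p\,d\omega .$$

**Lemma 12.** *There are rational $\beta,\delta>0$ such that $\mu\mapsto\langle\mu,\psi\rangle\rho$ is realizable whenever $\rho\in\mathcal E^2$ and $\|\rho-\rho_*\|_{\mathcal E}<\delta$.*

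**Proof.** On the half-plane $\{(a,b):a\ge0\}$, put $\varrho=a+|b|$ and $\xi=a/\varrho$. On the quadrants $\pm b>0$,
$$\varrho\,\partial_a=\varrho\,\partial_\varrho+(1-\xi)\partial_\xi,\qquad\pm\varrho\,\partial_b=\varrho\,\partial_\varrho-\xi\,\partial_\xi.\tag{6}$$
Let $\mathcal W$ consist of the continuous functions $w$ that, on each quadrant, are $C^2$ in $(\varrho,\xi)$ and equal

- a rational polynomial in $(\varrho,\xi)$ for $\varrho\le1$;
- $\varrho^{-\gamma}$ times a rational polynomial in $(\varrho^{-1/2},\xi)$ for $\varrho\ge1$.

Define
$$\mathcal Lw=-a\Delta w-(p+2)w_a\quad(b\ne0),\qquad j_w(a)=w_b(a,0-)-w_b(a,0+).$$

*Step 1: an integral identity.* For smooth $\varphi\in\mathcal H$ and $x\ne0$, let
$$F(a,b,\omega)=\varphi\left(\begin{bmatrix}a&b\\0&1\end{bmatrix}e^{\omega J}x\right).$$
Euler's identity for $\partial\varphi/\partial x_1$ gives $a(F_{aa}+F_{bb})-pF_a=F_{b\omega}$. Multiply this equation by $w(a,b)V(\omega)$ and integrate by parts. Since $F(0,b,\omega)=|(e^{\omega J}x)_2|^p\varphi(b,1)$, we obtain
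$$\begin{aligned}(p+1)\psi(x)\langle w(0,\cdot),\varphi\rangle=\int V(\omega)\Big[&\iint(\mathcal Lw-\beta\operatorname{sgn}(\omega)w_b)F\,da\,db\\&+\int_0^\infty a\,j_w(a)F(a,0,\omega)\,da\Big]d\omega.\end{aligned}\tag{7}$$

To justify this, first cut $w$ off smoothly at radius $L$. Integrate in $(a,b)$ for those $\omega$ with $(e^{\omega J}x)_2\ne0$. The resulting identity expresses the $\omega$-derivative of $\iint w_bF$ as a continuous function, so it extends to the remaining isolated values of $\omega$. The error caused by the cutoff is $O(L^{p+1-\gamma})$, which tends to zero.

*Step 2: realizability.* Suppose that $w\in\mathcal W$ and, for some $c>0$,
$$\mathcal Lw-\beta|w_b|\ge c(1+\varrho)^{-\gamma-1},\qquad j_w(a)\ge c(1+a)^{-\gamma-1}.\tag{8}$$
We show that the right side of (7) is realizable. Note that $da\,db=\varrho\,d\varrho\,d\xi$. For $\varrho\ge1$, the substitution $\zeta=\varrho^{-1/2}$ turns $\varrho^{-\gamma}d\varrho$ into $2\zeta^{2p}d\zeta$.

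By (6) and (8), each density in (7) is then $\varrho$ or $\zeta^{2p}$ times a rational polynomial that is positive on a closed unit square or interval. By Bernstein's theorem, such a polynomial is a nonnegative rational combination of products of the coordinates and their complements.

Up to a rational factor, $\xi^i(1-\xi)^jd\xi$ is the law of $e^{-\tau}$, where $\tau$ is a sum of independent exponential variables with rates $i+1,\dots,i+j+1$. Each term is therefore realized by running, in order:

1. $\pm J$, which produces $\omega$;
2. $\pm E_{12}-E_{11}$, which produces $\xi$ and is omitted for the integral over $b=0$;
3. $-E_{11}$ or $2E_{11}$, which produces $\varrho$.

The rates used with $2E_{11}$ exceed $2p$, so the moments are finite.

*Step 3: choice of $w$.* Let $m=(1+a^2+b^2)^{1/2}$. Direct differentiation gives
$$\mathcal Lm^{-\gamma}\ge\tfrac\gamma2\,a\,m^{-\gamma-2},\qquad\mathcal L(-am^{-\gamma-1})=(p+2)m^{-\gamma-1}+O(am^{-\gamma-2}).$$
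Choosing first $c_1$, then $c_2$, then $\beta$ small and positive, we see that
$$w_*=m^{-\gamma}-c_1am^{-\gamma-1}-c_2\frac{a|b|}{\varrho}\,m^{-\gamma-1}$$
satisfies (8). Also, $w_*(0,\cdot)=\rho_*$. Condition (8) is open for the seminorm
$$\sup_{b\ne0}\,(1+\varrho)^{\gamma+1}\big(|\nabla w|+\varrho|\nabla^2w|\big).$$

The functions $(w_*-1)/\varrho$ and $\varrho^\gamma w_*$ are smooth on closed unit squares, in $(\varrho,\xi)$ and $(1/\varrho,\xi)$ respectively. Approximate them in $C^4$ by rational polynomials. Remove the small mismatch at $\varrho=1$ by adding a polynomial $\varrho\sum_{j\le2}d_j(\xi)(\varrho-1)^j$ to the inner piece. By (6), this gives an even $w_1\in\mathcal W$ arbitrarily close to $w_*$, with $w_1(0,\cdot)$ close to $\rho_*$.

For $u=\rho-w_1(0,\cdot)$, put
$$w=w_1+(1-\xi)u(\pm\varrho)+\xi\,u(0)(1-\varrho)_+^3\qquad(\pm b\ge0).$$
Then $w\in\mathcal W$ and $w(0,\cdot)=\rho$. The correction has seminorm $O(\|u\|_{\mathcal E})$, so (8) holds for small $\delta$. ∎

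**Lemma 13.** *There are $\rho\in\mathcal E^3$ arbitrarily close to $\rho_*$ for which $\langle\rho,\psi\rangle$ is rational.*

**Proof.** Put $z=\tan\omega$ and $\tilde u(\omega)=(1+z^2)^{(p+2)/2}u(z)$, a function on $\mathbb R/\pi\mathbb Z$. Differentiation in $\omega$ corresponds to $u\mapsto(1+z^2)u'+(p+2)zu$.

Let $\mathcal K$ correspond to $1-\beta^{-2}\partial_\omega^2$, the inverse of convolution with $V$. If $\tilde f'$ is absolutely continuous, integration by parts gives
$$\langle\mathcal Kf,\psi\rangle=\int f\,dz.$$
For $f\in\mathcal E^5$ this number is rational.

For $|z|>1$, the leading term of $\mathcal K|z|^{-l}$ is $-\beta^{-2}(p+2-l)(p+3-l)|z|^{2-l}$. Hence there is $f_0\in\mathcal E^5$, equal for $|z|\ge1$ to a rational combination of $|z|^{-\gamma-2}$ and $|z|^{-\gamma-4}$, such that $\mathcal Kf_0$ cancels the first two terms of $\rho_*$ at infinity.

Near infinity, the remainder $g=\rho_*-\mathcal Kf_0$ is $|z|^{-\gamma-4}$ times a smooth function of $z^{-2}$. Thus $\tilde g\in C^2$ and $V*\tilde g\in C^4$.

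Approximate $V*\tilde g$ in $C^4$ by $\tilde f_1$, where $f_1\in\mathcal E^5$ equals $|z|^{-p-2}$ times a single polynomial in $1/z$ for $|z|\ge1$. This is possible by polynomial approximation on the two arcs, followed by Hermite correction at $\pm1$. Then $\rho=\mathcal K(f_0+f_1)$ has the required properties. ∎

We can now finish the proof of Proposition 8. Let $k=1$, and take $\Pi=\rho$ from Lemma 13, so close to $\rho_*$ that it is positive and Lemma 12 applies. Put
$$K_u\mu=\frac{\langle\mu,\psi\rangle}{\langle\rho,\psi\rangle}\,u.$$
For $u\in\mathcal E^2$ and small rational $\delta'$, the operators $K_{\rho\pm\delta'u}$ are realizable and send $\rho$ to $\rho\pm\delta'u$. So $K_u$ is balanced. Since $\rho'$ and $(z\rho)'$ belong to $\mathcal E^2$, Lemma 5 applies to $\pm T_1$ and $\pm D_1$. This proves part 1.

For part 2, take $U=Y_0K_u$ with $u(z)=(z-1)^3z^{-\gamma-5}$ for $z\ge1$ and $u=0$ elsewhere.

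We claim that $\langle R(\pm T_1,r)^j\mu_0,\psi\rangle\ne0$ for some sign and some $j\ge1$. Otherwise, uniqueness of Laplace transforms shows that $\int\psi(b+z,1)\,d\mu_0(z)=0$ for all real $b$. Applying $(r-d/db)^{2r}$ shows that the $r$th derivative of $\psi(b,1)$ vanishes. Then $\psi(b,1)$ is a positive polynomial that grows like $|b|^p$, which is impossible for odd $p$.

With this choice and a suitable overall sign, $W=\pm K_\rho R(\pm T_1,r)^j$ sends $\mu_0$ to a positive multiple of $\rho$.

For $k=2$, take $\Pi=\rho\otimes\rho$, which is spanning in $\mathbb R^2\otimes\mathbb R^2$. Replacing each matrix $A$ by $A\otimes I$ or $I\otimes A$ preserves balance and costs. Apply $U$ and $W$ to both factors. ∎

## 3. Applications

### 3.1 Markov regenerative switched linear systems

A Markov process is Markov regenerative with regeneration times $0,1,2,\dots$. The systems of Theorem 2 therefore satisfy the boundedness assumption of Ogura and Preciado (2016). Their other assumption, that the order is even or the system is positive, cannot be removed by using a different test matrix.

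**Corollary 14.** *Let $m$ be an odd positive integer. No algorithm assigns to each four-dimensional rational Markov jump linear system a matrix with algebraic entries, of any size, whose Schur stability is equivalent to exponential $m$th mean stability.*

**Proof.** Schur stability of such a matrix is decidable, so this would contradict Theorem 2. ∎

### 3.2 Planar stability regions

**Corollary 15.** *Let $p\ge0$ be rational and not a positive even integer. For some number of modes, the set of planar systems that are stable of order $p$ is not semialgebraic over $\mathbb Q$. Unless $p$ is an odd integer, the same holds for positive planar systems.*

**Proof.** Apply the proof of Theorem 4 to $\theta=e-q$, with rational $q\in(2,3)$ entering as a scalar coefficient. The number of modes is fixed, and the data can be chosen as rational functions of $q$. The system is stable exactly when $q<e$. A subset of the line that is semialgebraic over $\mathbb Q$ has only algebraic boundary points, whereas $e$ is transcendental. ∎

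In particular, no finite system of linear or bilinear matrix inequalities with rational coefficients characterizes these sets, even with auxiliary variables. This follows from the Tarski–Seidenberg theorem.

### 3.3 Periods

A real *period* is an absolutely convergent integral of a rational function over a semialgebraic set, both defined over $\mathbb Q$ (Kontsevich & Zagier 2001).

**Corollary 16.** *Every real period is the Lyapunov exponent of a positive rational planar system.*

**Proof.** By Theorem 4, it suffices to show that real periods belong to $\mathbb K$. We use three published results.

- Every period has the form $(2\pi\mathrm i)^{-j}\int_{[0,1]^d}g$, where $g$ is algebraic over $\mathbb Q(z_1,\dots,z_d)$ and holomorphic near the closed unit polydisc (Ayoub 2014).
- The real and imaginary parts of the value of a $G$-function at an algebraic point have the form $f(1)$, where $f$ is a $G$-function with rational coefficients and radius of convergence greater than one (Fischler & Rivoal 2014, Theorem 1).
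- The minimal differential equation of a $G$-function is Fuchsian (the André–Chudnovsky–Katz theorem, recalled by Fischler & Rivoal 2014).

The function $z\mapsto\int_{[0,1]^d}g(zu)\,du$ is a $G$-function, by Eisenstein's theorem and the closure properties of holonomic series. Since $1/\pi\in\mathbb K$, we need only treat the numbers $f(1)$ in the second item.

By the third item, finitely many of the functions $(z\,d/dz)^jf$, together with $\int_0^zf(u)(u-1)^{-1}du$, solve a system as in Definition 3. Continue the integral along two paths that differ by a small loop around $1$. The results differ by $2\pi\mathrm if(1)$. Hence $f(1)\in\mathbb K$. ∎

## 4. Conclusion

We have shown that, among rational orders, the known matrix tests exhaust the decidable stability problems for positive Markov jump linear systems from dimension three on, and for general systems from dimension four on. The obstruction concerns exact decisions. It does not prevent numerical approximation of growth rates.

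Two cases remain open: odd orders in dimension three, and the planar problem outside the known tests. By Theorem 4, an algorithm for the latter would decide whether a holonomic constant is zero. To our knowledge, no such algorithm is known.
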